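\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\K}{\mathcal K}

\title{\bfseries An Elementary Proof of Robust Strictly Positive Real Synthesis for Sixth-Order Interval Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If all members of an interval family of real polynomials of degree six are Hurwitz stable, then one monic numerator of degree six makes all the corresponding transfer functions strictly positive real. We give a short constructive proof of this known theorem in which every step can be checked by hand. The leading coefficient may be fixed or may vary in a positive interval.
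\end{abstract}

\section{Introduction}
Convergence conditions in adaptive identification, like many passivity conditions, ask that a transfer function be strictly positive real (SPR)~\cite{DB}. When the coefficients of its denominator are known only to lie in intervals, the numerator has to be chosen once for the whole family. Kharitonov's four polynomials decide whether the family is stable~\cite{Kh}, and they also decide whether a given numerator is suitable. The synthesis problem asks whether stability guarantees that a suitable numerator of the same degree exists.

For order four, this problem was studied by Anderson et al.~\cite{An} and by Betser and Zeheb~\cite{BZ}, and existence was proved by Yu and Wang~\cite{YW}. For a segment of polynomials, existence holds in every order~\cite{YWA}. Interval families behave differently, since there are counterexamples in every order from ten onwards~\cite{High}.

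Xu, Dou, Ji, Wang and Yu~\cite{Six} proved existence for monic families of order six. They enclose the odd part between two quadratics and add two explicit numerators, a baseline and a correction, with four common double contacts. Positivity of the sum rests on large polynomial certificates checked in Lean. Xin and Pan~\cite{XP} extended the construction to an uncertain leading coefficient. They distinguish cases by the position of the roots and choose the weight of the correction from an interval; their proof uses an appendix of uniform estimates and two finite integer sign checks. The sextic theorem also follows from the classification in~\cite{Sharp}, which builds on the seventh-order result~\cite{Seven}: existence is guaranteed exactly up to order nine for monic families, and up to order eight in general. Those two papers use convex duality and machine-checked case exclusions.

This paper proves the sextic theorem without certificates or machine computation, by one formula valid for all families. The quadratic enclosure and the two component numerators are those of~\cite{Six}. The use of coefficient reversal and of an adjustable weight appears in~\cite{XP}, as do equivalents of \eqref{eq:Spm} and~\eqref{eq:Smm} below. Passing from weak to strict positivity by shrinking the family is used in~\cite{Sharp}. Everything needed from these papers is proved again here. The new ingredients are a change of frequency variable and the choice of weight. We send the two outer contacts to $0$ and $\infty$. The interval structure of the even part then gives six linear inequalities between the four coefficients of one cubic, and the weight~\eqref{eq:theta} can be read off from these coefficients. Positivity follows from one completed square and a few linear estimates. The only external result used is the Hermite--Biehler theorem.

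\section{Problem statement and endpoint polynomials}\label{sec:problem}
Given real numbers $\underline d_j\le\overline d_j$ with $\underline d_6>0$, let
\begin{equation}\label{eq:family}
\K=\{d(s)=d_0+d_1s+\dots+d_6s^6:\ \underline d_j\le d_j\le\overline d_j,\ 0\le j\le6\}.
\end{equation}
A polynomial is Hurwitz stable if its zeros lie in the open left half-plane, and $\K$ is robustly Hurwitz stable if all its members are. We call $\beta/d$ SPR if $d$ is Hurwitz stable, $\deg\beta=\deg d$, and $\Ree(\beta(i\omega)/d(i\omega))>0$ for all real $\omega$.

\begin{theorem}\label{thm:main}
If the family $\K$ in~\eqref{eq:family} is robustly Hurwitz stable, then there is a monic $\beta\in\R[s]$ of degree six such that
\[
\Ree\frac{\beta(i\omega)}{d(i\omega)}>0\qquad(d\in\K,\ \omega\in\R).
\]
Hence $\K$ has a common SPR numerator if and only if it is robustly Hurwitz stable.
\end{theorem}
The theorem of~\cite{Six} is the case $\underline d_6=\overline d_6=1$. Any of the intervals may be a single point. Stability is part of the definition of SPR, so only existence needs proof.

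Hurwitz stability is an open condition on polynomials of degree six, and $\K$ is compact. We may therefore fix $\varepsilon>0$ so that the larger family $\K'$ with endpoints $d_j^-=\underline d_j-\varepsilon$ and $d_j^+=\overline d_j+\varepsilon$ is robustly Hurwitz stable and has $d_6^->0$. All $d_j^-$ are then positive.

With $t=\omega^2$ we have $d(i\omega)=E_d(t)+i\omega O_d(t)$, where
\[
E_d(t)=d_0-d_2t+d_4t^2-d_6t^3,\qquad O_d(t)=d_1-d_3t+d_5t^2.
\]
The endpoint polynomials of $\K'$ are
\[
E_\pm(t)=d_0^\pm-d_2^\mp t+d_4^\pm t^2-d_6^\mp t^3,\qquad
O_\pm(t)=d_1^\pm-d_3^\mp t+d_5^\pm t^2.
\]
All four pairs $(E_i,O_j)$, $i,j\in\{+,-\}$, belong to members of $\K'$, and
\begin{equation}\label{eq:interior}
E_-(t)<E_d(t)<E_+(t),\qquad O_-(t)<O_d(t)<O_+(t)\qquad(d\in\K,\ t\ge0).
\end{equation}
For a numerator $\beta(s)=f(-s^2)+sg(-s^2)$,
\begin{equation}\label{eq:pairing}
|d(i\omega)|^2\,\Ree\frac{\beta(i\omega)}{d(i\omega)}=f(t)E_d(t)+tg(t)O_d(t).
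\end{equation}
We seek a cubic $f$ and a quadratic $g$ that make this expression positive.

\section{Root geometry and a normal form}\label{sec:geometry}
The Hermite--Biehler theorem~\cite{Ho} says that a sextic $d$ with positive coefficients is Hurwitz stable if and only if $E_d$ has three simple positive zeros and $O_d$ has one zero strictly between each two consecutive ones. The next two lemmas follow~\cite{Six}.

\begin{lemma}\label{lem:roots}
The zeros $a<b<c$ of $E_-$ and the zeros $A<B<C$ of $E_+$ satisfy
\[
0<a<A<B<b<c<C.
\]
Each of $O_-$ and $O_+$ has one zero in $(A,B)$ and one in $(b,c)$.
\end{lemma}
\begin{proof}
Let $o_1<o_2$ be the zeros of either odd endpoint. Interlacing gives $a,A<o_1<b,B<o_2<c,C$. Since $E_+>E_-$, the points $a,b,c$ lie in $(0,A)\cup(B,C)$, the part of the positive axis where $E_+>0$. Thus $a<A$, $B<b$ and $c<C$.
\end{proof}

Let $\Delta_\pm=(d_3^\mp)^2-4d_1^\pm d_5^\pm$ be the discriminant of $O_\pm$. Then $0<\Delta_+<\Delta_-$. Put
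\[
U(t)=\sqrt{\Delta_-}\,\frac{(t-A)(t-c)}{c-A},\qquad
V(t)=\sqrt{\Delta_+}\,\frac{(t-B)(t-b)}{b-B},\qquad
\kappa=\sqrt{\Delta_+/\Delta_-}.
\]

\begin{lemma}\label{lem:bounds}
For $t\ge0$ we have $U\le O_-\le O_+\le V$.
\end{lemma}
\begin{proof}
A quadratic with positive leading coefficient, discriminant $\Delta$ and zeros $n\pm r$ equals $\frac12\sqrt\Delta\,((t-n)^2/r-r)$. If $|n-N|<R-r$, the Cauchy--Schwarz inequality gives
\[
\frac{(t-N)^2}{R}-R\le\frac{(t-n)^2}{r}+\frac{(n-N)^2}{R-r}-R\le\frac{(t-n)^2}{r}-r.
\]
So, of two such quadratics with equal discriminants and strictly nested zeros, the one with the outer zeros is the smaller. Apply this to $U,O_-$ and to $O_+,V$.
\end{proof}

We now move $A$ to $0$ and $c$ to $\infty$. For a scale $y>0$, to be fixed below, set
\begin{equation}\label{eq:mobius}
t=\frac{A+cy\tau}{1+y\tau},\qquad x=\frac{A}{cy},\qquad \Omega(\tau)=(\tau+x)(1+y\tau),
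\end{equation}
so that $(1+y\tau)^2t=cy\,\Omega$. With $\gamma=y(c-A)\sqrt{\Delta_-}$, define polynomials in $\tau$ by
\begin{equation}\label{eq:transform}
e_\pm=(1+y\tau)^3E_\pm(t),\qquad
h_-=\gamma^{-1}(1+y\tau)^2U(t),\qquad h_+=\gamma^{-1}(1+y\tau)^2V(t).
\end{equation}
Write the even width as $w=e_+-e_-=w_0+w_1\tau+w_2\tau^2+w_3\tau^3$.

\begin{lemma}\label{lem:normal}
For a suitable $y>0$ there are positive numbers $u,v,p,q$ such that
\begin{equation}\label{eq:normal}
\begin{aligned}
e_+&=\tau(\tau-u)\ell_+,&\ell_+&=p+w_3\tau,&h_-&=-\tau,\\
e_-&=(v\tau-1)\ell_-,\quad&\ell_-&=q\tau+w_0,\quad&h_+&=k(\tau-u)(v\tau-1),
\end{aligned}
\end{equation}
where $k=\kappa/(1-uv)$, and the following hold.
\begin{enumerate}
\item[(a)] $xy<1$, $u<1$, $v<1$, $\kappa\le1$, $w_0\le xq$ and $w_3\le yp$.
\item[(b)] The cubic $w$ is a linear combination of $(\tau+x)^j(1+y\tau)^{3-j}$, $0\le j\le3$, with positive coefficients. Also $h_-\le h_+$ wherever $\Omega\ge0$.
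\item[(c)] $(1-u)M_+=(1-v)M_-$, where
\[
M_+=\frac{p+uw_3}{\kappa}+w_2+uw_3,\qquad M_-=\frac{q+vw_0}{\kappa}+w_1+vw_0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Apply $(1+y\tau)(t-r)=(A-r)+(c-r)y\tau$ to each linear factor of $E_\pm,U,V$. For every $y>0$ this gives~\eqref{eq:normal} with $p,q>0$ and
\begin{gather*}
u=\frac{B-A}{(c-B)y},\qquad v=\frac{(c-b)y}{b-A},\qquad
1-uv=\frac{(b-B)(c-A)}{(c-B)(b-A)}>0,\\
\frac{w_3}{p}=y\,\frac{C-c}{C-A}<y,\qquad \frac{w_0}{q}=\frac{A-a}{(c-a)y}<x,\qquad xy=\frac Ac<1.
\end{gather*}
Part (b) follows from the positivity of the coefficients of $E_+-E_-$ and from Lemma~\ref{lem:bounds}. In particular, all $w_j$ are positive, and so are $M_\pm$.

As $y$ increases from $(B-A)/(c-B)$ to $(b-A)/(c-b)$, the number $u$ decreases from $1$ and $v$ increases to $1$. The continuous function $(1-u)M_+-(1-v)M_-$ therefore changes sign. Choose $y$ where it vanishes.
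\end{proof}

The next two sections use only Lemma~\ref{lem:normal}. Its conclusions are preserved by the \emph{reflection}
\begin{equation}\label{eq:reflection}
(x,u,p,w_3,w_2)\longleftrightarrow(y,v,q,w_0,w_1),
\end{equation}
which fixes $\kappa$. Indeed, if a star marks the polynomials formed from the reflected parameters, then
\begin{equation}\label{eq:star}
e_\pm^*(\tau)=-\tau^3e_\mp(1/\tau),\qquad h_\pm^*(\tau)=\tau^2h_\pm(1/\tau),\qquad
\Omega^*(\tau)=\tau^2\Omega(1/\tau).
\end{equation}
Every consequence of Lemma~\ref{lem:normal} thus remains true after reflection.

\section{Construction of the numerator}\label{sec:construction}
Let $X=(1-u)M_+=(1-v)M_-$. The first component of the numerator is the pair
\begin{equation}\label{eq:first}
F_1=(\tau-1)\Omega,\qquad G_1=(\tau-1)(vq\tau-up)-X\tau.
\end{equation}
For the second component, put
\begin{align*}
\delta_+&=\frac{yp-w_3}{p+uw_3},&L_+&=\frac{\tau+x+\delta_+(u+x)\tau}{p},&\lambda_+&=\delta_+\Bigl(1-\frac{xw_3}{p}\Bigr),\\
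\delta_-&=\frac{xq-w_0}{q+vw_0},&L_-&=\frac{1+y\tau+\delta_-(v+y)}{q},&\lambda_-&=\delta_-\Bigl(1-\frac{yw_0}{q}\Bigr).
\end{align*}
By Lemma~\ref{lem:normal}(a), $0\le\delta_+\le y$, $0\le\delta_-\le x$ and $\lambda_\pm\ge0$. These quantities solve the two division problems
\begin{equation}\label{eq:division}
\Omega=L_+\ell_++\lambda_+\tau(\tau-u)=L_-\ell_-+\lambda_-(1-v\tau),
\end{equation}
as one sees by comparing coefficients. Define
\begin{equation}\label{eq:second}
F_0=(v\tau-1)L_++\tau(\tau-u)L_-,\qquad G_0=(h_-+h_+)/k.
\end{equation}
Up to the change of variable and scaling, \eqref{eq:first} and~\eqref{eq:second} are the correction and the baseline of~\cite{Six}. We combine them as
\begin{equation}\label{eq:theta}
F=F_1+\theta F_0,\qquad G=G_1+\theta G_0,\qquad
\theta=\frac18\max\Bigl\{\frac{qw_2}{p},\frac{pw_1}{q}\Bigr\}.
\end{equation}
Reflection fixes $X$ and $\theta$, and $L_\pm^*(\tau)=\tau L_\mp(1/\tau)$. Hence
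\begin{equation}\label{eq:FGstar}
F^*(\tau)=-\tau^3F(1/\tau),\qquad G^*(\tau)=\tau^2G(1/\tau).
\end{equation}

For $i,j\in\{+,-\}$, the corner polynomials are
\[
P_{ij}=Fe_i+\Omega Gh_j=\Omega S_{ij}+\theta R_{ij},
\]
where $S_{ij}=(\tau-1)e_i+G_1h_j$ and $R_{ij}=F_0e_i+\Omega G_0h_j$. We shall often use the relations
\begin{equation}\label{eq:pq}
p=w_2+uw_3+vq,\qquad q=w_1+vw_0+up,
\end{equation}
obtained by comparing the two middle coefficients in $w=e_+-e_-$. All their terms are positive.

\begin{lemma}\label{lem:identities}
The following identities hold, for both signs $j$:
\begin{align}
G_1&=(u-\tau)(p-vq\tau)-\kappa^{-1}(1-u)(p+uw_3)\tau,\label{eq:G1}\\
S_{+-}&=\tau^2\bigl[X-(1-\tau)(w_2+w_3\tau)\bigr],\label{eq:Spm}\\
S_{--}&=X\tau^2+(1-\tau)(w_0+w_1\tau),\label{eq:Smm}\\
S_{++}&=(\tau-u)^2\Bigl[w_3\tau^2+\frac{(1-v)p-(1-u)w_3}{1-uv}\,\tau+k(1-v\tau)(p-vq\tau)\Bigr],\label{eq:Spp}\\
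R_{+j}&=\Omega h_j^2/k+\tau^2(\tau-u)^2\bigl[L_-\ell_++\lambda_+(1-v\tau)\bigr],\label{eq:Rp}\\
R_{-j}&=\Omega h_j^2/k+(1-v\tau)^2\bigl[L_+\ell_-+\lambda_-\tau(\tau-u)\bigr].\label{eq:Rm}
\end{align}
\end{lemma}
\begin{proof}
For~\eqref{eq:G1}, insert $X=(1-u)M_+$ and $w_2+uw_3=p-vq$ in~\eqref{eq:first}. Identities \eqref{eq:Spm} and~\eqref{eq:Smm} follow from
\[
e_+-\tau(vq\tau-up)=\tau^2(w_2+w_3\tau),\qquad e_--\tau(vq\tau-up)=-(w_0+w_1\tau).
\]
By~\eqref{eq:G1}, $S_{++}$ is the sum of $k(\tau-u)^2(1-v\tau)(p-vq\tau)$ and
\[
\tau(\tau-u)\Bigl[(\tau-1)(p+w_3\tau)+\frac{(1-u)(p+uw_3)(1-v\tau)}{1-uv}\Bigr].
\]
The quadratic in brackets vanishes at $u$. Its leading and constant coefficients determine its other factor, which gives~\eqref{eq:Spp}. Finally, $G_0h_j=h_j^2/k+\tau(\tau-u)(1-v\tau)$. Multiplying by $\Omega$ and using the two expressions in~\eqref{eq:division} gives \eqref{eq:Rp} and~\eqref{eq:Rm}.
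\end{proof}

\section{Nonnegativity at the four corners}\label{sec:nonnegative}
We first collect the inequalities between the parameters. The operator $\varphi\mapsto3\varphi-(\tau+x)\varphi'$ sends $(\tau+x)^j(1+y\tau)^{3-j}$ to $(3-j)(1-xy)(\tau+x)^j(1+y\tau)^{2-j}$. So $3w-(\tau+x)w'$ has nonnegative coefficients. This statement and its reflection read
\begin{equation}\label{eq:six}
\begin{aligned}
xw_1&\le3w_0,\qquad&xw_2&\le w_1,\qquad&3xw_3&\le w_2,\\
yw_2&\le3w_3,&yw_1&\le w_2,&3yw_0&\le w_1.
\end{aligned}
\end{equation}
Together with~\eqref{eq:pq}, they give
\begin{equation}\label{eq:aux}
yw_0\le\frac q3,\qquad y(w_1+2vw_0)\le w_2+\frac{2vq}{3}\le p-\frac{vq}{3}.
\end{equation}

\begin{lemma}\label{lem:estimates}
Put $\Lambda=y(q+vw_0)/p$. Then
\begin{enumerate}
\item[(a)] $X\ge(1-v)q$ and $2(1-u)(p+uw_3)\ge(u+x)w_2+u^2w_3$;
\item[(b)] $(1-u)w_3\le(1-v)p$;
\item[(c)] $\theta\Lambda\le\frac12\min\{p,q\}$.
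\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\kappa\le1$, the two expressions for $X$ give
\[
(1-v)q\le\kappa X\le(1-u)(2p+uw_3-vq).
\]
This proves the first claim. Adding $(1-u)vq$ to the outer terms yields
\begin{equation}\label{eq:balance}
(1-uv)q\le(1-u)(2p+uw_3).
\end{equation}
By~\eqref{eq:pq}, the left side equals $w_1+vw_0+uw_2+u^2w_3$. The second claim now follows from $w_1\ge xw_2$.

(b) By Lemma~\ref{lem:normal}(c), we must show $w_3M_-\le pM_+$. Write $q+vw_0=w_1+2vw_0+up$. The terms $upw_3/\kappa$ cancel, and $w_3\le yp$, \eqref{eq:six} and~\eqref{eq:aux} give
\[
M_+-\frac{w_3}{p}M_-\ge\frac{p-y(w_1+2vw_0)}{\kappa}+w_2-y(w_1+vw_0)\ge\frac{vq}{3\kappa}-\frac{vq}{3}\ge0.
\]

(c) As $uw_3\le p$ and $1-u\le1-uv$, inequality~\eqref{eq:balance} gives $q\le3p$. By reflection, $p\le3q$. From $w_1\le q$ and~\eqref{eq:aux} we get
\[
\frac{pw_1}{q}\Lambda\le y(w_1+vw_0)\le p\le3\min\{p,q\}.
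\]
For the other term in $\theta$, note that $\Lambda\le1+uy$ by \eqref{eq:pq} and~\eqref{eq:aux}. Since $uyq\le p\Lambda$, it follows that $q\Lambda\le q+p\Lambda\le(4+uy)p$. Also $(3+uy)w_2\le3(w_2+uw_3)\le3p$ by~\eqref{eq:six}. These bounds show that $qw_2\Lambda/p$ is at most $3q$ and at most $4p$. Hence $8\theta\Lambda\le4\min\{p,q\}$.
\end{proof}

We now work on the interval $[-x,1]$; reflection will supply the remaining frequencies. On this interval $\Omega$ and $w$ are nonnegative, and $h_-\le h_+$. The factors $1-v\tau$, $p-vq\tau$, $1+y\tau$ and $\ell_+$ are positive there, and $qL_-\ge1+y\tau$. By~\eqref{eq:Rp},
\begin{equation}\label{eq:help}
R_{+j}\ge\tau^2(\tau-u)^2(1+y\tau)\ell_+/q\ge0\qquad(-x\le\tau\le1).
\end{equation}
By~\eqref{eq:Spp} and Lemma~\ref{lem:estimates}(b),
\begin{equation}\label{eq:middle}
S_{++}\ge0\qquad(0\le\tau\le1).
\end{equation}
There are just two places where one component must compensate for the other. The next lemma shows that $\theta$ is large enough, and the one after it that $\theta$ is small enough.

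\begin{lemma}\label{lem:large}
$P_{+-}\ge0$ on $[-x,u]$.
\end{lemma}
\begin{proof}
By continuity we may assume $\tau>-x$. Put
\[
D=u-\tau\ge0,\qquad z=\tau+x>0,\qquad T=w_2+w_3\min\{\tau,0\}.
\]
Since $xw_3\le w_2\le p$, we have $0\le T\le w_2$ and $T\le w_2\ell_+/p$. Also $D(w_2+w_3\tau)\le DT+u^2w_3/4$. Split $1-\tau=(1-u)+D$, and use $X=(1-u)M_+$ and then Lemma~\ref{lem:estimates}(a):
\begin{align*}
X-(1-\tau)(w_2+w_3\tau)&\ge(1-u)(p+uw_3)-D(w_2+w_3\tau)\\
&\ge\tfrac12(D+z)T-DT=\tfrac12(z-D)T.
\end{align*}
On the other hand, $1+y\tau=\Omega/z$ and $\theta\ell_+/q\ge w_2\ell_+/(8p)\ge T/8$. Thus \eqref{eq:Spm} and~\eqref{eq:help} give
\[
P_{+-}\ge\Omega\tau^2T\Bigl(\frac{z-D}{2}+\frac{D^2}{8z}\Bigr)=\Omega\tau^2T\,\frac{(2z-D)^2}{8z}\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
$P_{--}\ge0$ on $[-w_0/q,0]$.
\end{lemma}
\begin{proof}
Write $\tau=-\sigma$ with $0\le q\sigma\le w_0$. Then $\sigma\le x$ and, by~\eqref{eq:aux}, $y\sigma\le1/3$. So $\Omega\ge\frac23(x-\sigma)$. By~\eqref{eq:pq},
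\[
w_0-w_1\sigma\ge\sigma(q-w_1)\ge\sigma(up+vq\sigma).
\]
Inserting this and $X\ge(1-v)q$ in~\eqref{eq:Smm}, we obtain
\[
S_{--}\ge\sigma\bigl[q\sigma(1+v\sigma)+up(1+\sigma)\bigr]\ge\sigma(u+\sigma)(1+v\sigma)\min\{p,q\}.
\]
Next, $0\le\ell_-\le q(x-\sigma)$, and $\delta_+\le y$ gives
\[
pL_+\ge x-\sigma-y\sigma(u+x)=\Omega-y\sigma(u+\sigma)\ge-y\sigma(u+\sigma).
\]
In~\eqref{eq:Rm} only the term containing $L_+\ell_-$ can be negative. Since $yq(1+v\sigma)/p\le\Lambda$, it follows that
\[
R_{--}\ge-\Lambda(x-\sigma)\,\sigma(u+\sigma)(1+v\sigma).
\]
By Lemma~\ref{lem:estimates}(c),
\[
P_{--}\ge(x-\sigma)\,\sigma(u+\sigma)(1+v\sigma)\bigl(\tfrac23\min\{p,q\}-\theta\Lambda\bigr)\ge0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:half}
On $[-x,1]$ all four polynomials $P_{ij}$ are nonnegative, and $F$ and $G$ have no common zero. Moreover, $F(-x)>0$.
\end{proposition}
\begin{proof}
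On $[u,1]$, identity~\eqref{eq:G1} shows that $G_1<0$. Since also $\tau-1\le0$, every $S_{ij}$ is at least $S_{++}$, which is nonnegative by~\eqref{eq:middle}. All terms in \eqref{eq:Rp} and~\eqref{eq:Rm} are nonnegative too. Hence $P_{ij}\ge0$. Here $h_\pm\le0$, so $G<0$.

For the other two subintervals we use
\[
P_{-j}=P_{+j}-Fw,\qquad P_{i+}=P_{i-}+\Omega G(h_+-h_-).
\]
On $[0,u]$ we have $F_1<0$ and $F_0\le0$. So $F<0$, and it suffices to treat $P_{++}$ and $P_{+-}$. The first is nonnegative by \eqref{eq:help} and~\eqref{eq:middle}, and the second by Lemma~\ref{lem:large}.

On $[-x,0]$ we have $G_1>0$ by~\eqref{eq:G1}, and $h_\pm\ge0$. So $G>0$, and it suffices to treat $P_{+-}$ and $P_{--}$. Lemmas \ref{lem:large} and~\ref{lem:small} leave only $P_{--}$ for $\tau\le-w_0/q$, where $e_-\ge0$. If $F\ge0$ at such a point, then both $Fe_-$ and $\Omega Gh_-$ are nonnegative. If $F<0$, then $P_{--}\ge P_{+-}\ge0$.

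Finally, $F_1(-x)=0$, while $L_+(-x)\le0<L_-(-x)$ gives $F_0(-x)>0$.
\end{proof}

\section{Strictness and proof of the main theorem}\label{sec:strict}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The substitution~\eqref{eq:mobius} is invertible. Hence there are real polynomials $f$ and $g$, of degrees at most three and two, with
\begin{equation}\label{eq:fg}
F(\tau)=(1+y\tau)^3f(t),\qquad G(\tau)=cy\gamma\,(1+y\tau)^2g(t).
\end{equation}
By~\eqref{eq:transform}, the four $P_{ij}$ are $(1+y\tau)^6$ times the four expressions
\begin{equation}\label{eq:corners}
fE_\pm+tgU,\qquad fE_\pm+tgV.
\end{equation}
Let $t_1=(A+cy)/(1+y)$. The interval $-x\le\tau\le1$ corresponds to $0\le t\le t_1$. By Proposition~\ref{prop:half}, the expressions~\eqref{eq:corners} are nonnegative there, $f$ and $g$ have no common zero there, and $f(0)>0$.

The interval $t\ge t_1$ is parametrized by $t=(A\eta+cy)/(\eta+y)$ with $-y<\eta\le1$, where $\eta=1/\tau$. By~\eqref{eq:FGstar},
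\[
F^*(\eta)=-(\eta+y)^3f(t),\qquad G^*(\eta)=cy\gamma\,(\eta+y)^2g(t).
\]
By~\eqref{eq:star}, the four $P^*_{ij}(\eta)$ are $(\eta+y)^6$ times the expressions~\eqref{eq:corners}. These are polynomial identities in $\eta$. Proposition~\ref{prop:half} for the reflected parameters therefore gives nonnegativity of~\eqref{eq:corners}, and the absence of common zeros, for $t\ge t_1$. It also gives $0<F^*(-y)=-y^3(c-A)^3f_3$, where $f_3$ is the coefficient of $t^3$ in $f$.

Now let $d\in\K$ and $t>0$. The linear form $(E,O)\mapsto f(t)E+tg(t)O$ is nonzero and is nonnegative at the corners of $[E_-(t),E_+(t)]\times[U(t),V(t)]$. It is therefore positive in the interior of this rectangle. By~\eqref{eq:interior} and Lemma~\ref{lem:bounds}, the point $(E_d(t),O_d(t))$ lies in that interior, so~\eqref{eq:pairing} is positive. At $t=0$ it equals $f(0)d_0>0$.

The coefficient of $s^6$ in $\beta(s)=f(-s^2)+sg(-s^2)$ is $-f_3>0$. Division by this number gives the required monic numerator.
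\end{proof}

\section{A worked example}\label{sec:example}
Let $\K'$ be given by
\[
d_0,d_6\in[12,38],\qquad d_1,d_5\in[12,15],\qquad d_2,d_4\in[211,239],\qquad d_3\in[34,40].
\]
Its endpoint polynomials are
\begin{align*}
E_-&=(19t-1)(2t-3)(4-t),&O_-&=4(3t-1)(t-3),\\
E_+&=(4t-1)(3t-2)(19-t),&O_+&=(5t-3)(3t-5).
\end{align*}
Every odd part has one zero in $[\frac13,\frac35]$, where $E_+<0$, and one in $[\frac53,3]$, where $E_->0$. So $\K'$ is robustly Hurwitz stable by the Hermite--Biehler theorem.

Here $\kappa=\frac12$, and Lemma~\ref{lem:normal} holds with $x=y=\frac14$ and $u=v=\frac12$. Writing $N=1125/32$, we have
\[
p=q=5N,\quad w_0=w_3=N,\quad w_1=w_2=2N,\quad X=\tfrac{27}{4}N,\quad\delta_\pm=\tfrac1{22},\quad\theta=\tfrac14N.
\]
Formula~\eqref{eq:theta} gives
\[
F=\frac{(\tau-1)(924\tau^2+4035\tau+924)}{3520},\qquad G=\frac{N(42\tau^2-199\tau+42)}{16}.
\]
Since $cy\gamma=30$, equation~\eqref{eq:fg} yields, before normalization,
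\[
\beta(s)=\frac{16s^6+2009s^4+2009s^2+16}{1375}+\frac{1510s^5+4055s^3+1510s}{192}.
\]
Thus $\beta/d$ is SPR whenever all coefficients of $d$ lie in the interiors of the intervals above.

\section{Conclusion}
After the outer contacts are moved to $0$ and $\infty$, the sextic problem has a reflection symmetry that halves the frequency range. The inequalities~\eqref{eq:six} and the bound $\kappa\le1$ then show that the single weight~\eqref{eq:theta} is both large enough and small enough. The argument uses the fact that the even part is cubic and the odd part quadratic. It does not address orders seven to nine, which are treated with machine assistance in~\cite{Seven,Sharp}.

\end{document}
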